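# Reinforcement Learning with Additive Memory: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational cost of reinforcement learning when contexts are drawn from a softmax of a weighted sum of past features. Geometric weights give the logistic dynamic contextual MDPs (DCMDPs) of Tennenholtz et al. (2023); we allow arbitrary weights. To each kernel of weights we attach its *memory width* $w$, a numerical rank of the map from past to future. On instances of size $N$, planning and learning with square-root regret take time $N^{O(w+1)}$. Under the randomized Exponential Time Hypothesis they require time $N^{\Omega(w)}$, whatever the kernel. For a fixed forgetting curve and a fixed number of contexts, this sharpens into a dichotomy. If the curve obeys a linear recurrence, one algorithm learns in polynomial time without being told the curve. Otherwise, no polynomial-time algorithm secures any fixed fraction of the optimal reward. Logistic DCMDPs are solvable in polynomial time for any fixed number of contexts, and are PSPACE-complete in general.

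## 1 Introduction

Reinforcement learning (RL) agents often act on systems that remember. A user's patience, a patient's tolerance and an opponent's beliefs all reflect a long record of small events. Arbitrary dependence on that record makes learning hopeless, so the practical question is which forms of memory an agent can afford to handle.

Tennenholtz et al. (2023) proposed logistic DCMDPs, in which a geometrically discounted sum of features determines the distribution of the next context. They proved regret bounds, and suggested that this form of memory may be especially well suited to long histories. Two questions remained. First, their planner loops over one confidence interval per history, so it can take time exponential in the horizon. Is the model efficiently solvable at all? Second, geometric decay is only one choice, and human forgetting is often better fitted by a power law (Wixted & Ebbesen, 1991). Which other choices are tractable?

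In this paper we answer both questions for all additive memories. We make four contributions. (1) We define the memory width of a kernel, and give a planner and a learner whose time exponent is proportional to it. On logistic DCMDPs, the regret is no larger than either bound of Tennenholtz et al. (2023). (2) We prove a matching lower bound for every kernel. It is conditional for time and unconditional for the agent's memory. (3) We show that linear recurrences are the only forgetting curves that admit polynomial-time RL, even approximately, and that the learner need not know the curve. (4) We show that logistic DCMDPs with many contexts are PSPACE-complete, even when they are statistically easy.

## 2 Additive DCMDPs

There are $S$ states, $A$ actions, $M+1$ contexts and a horizon $H\ge2$. At step $h$ the agent sees $s_h$ and plays $a_h$. A context $x_h$ is then drawn and observed. Write $y_h=(s_h,a_h,x_h)\in\mathcal Y$ and $Y=|\mathcal Y|$. The agent earns $r_h(y_h)\in[0,1]$ and moves to $s_{h+1}\sim P_h(\cdot\mid y_h)$. Policies may use the whole history, and $V^*$ is the optimal expected return. The regret over $K$ episodes is $\mathrm{Reg}(K)=\sum_k(V^*-V^{\pi^k})$.

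For $u\in\mathbb R^M$ let $z_i(u)=e^{u_i}/\sum_{j\le M+1}e^{u_j}$, with $u_{M+1}=0$.

**Definition 2.1 (Additive DCMDP).** A *kernel* is a family of matrices $G_{h,t}\in\mathbb R^{M\times D}$, $t<h$. Given features $f_t:\mathcal Y\to\mathbb R^D$, contexts follow
$$x_h\sim z(\sigma_h),\qquad \sigma_h=\sum_{t<h}G_{h,t}f_t(y_t).$$
We assume $\sum_t\|G_{h,t}\|_{\rm op}^2\le1$ and $\sum_{t,y}\|f_t(y)\|_2^2\le L^2$, with $L\ge1$. Hence $\|\sigma_h\|_2\le L$.

Logistic DCMDPs have $G_{h,t}=\eta\alpha^{h-t-1}I_M$, with discount $\alpha\in[0,1]$ and temperature $\eta\in[1/H,1]$. An initial bias can be supplied by a dummy first step. A *forgetting curve* is a sequence $g_0,g_1,\ldots\in[-1,1]$. It defines the kernel $G_{h,t}=\eta g_{h-t-1}I_M$ with $\eta=1/\lceil\sqrt H\rceil$.

Let $1/\kappa$ be a lower bound on all context probabilities along histories that can occur. The saturation constant of Tennenholtz et al. (2023) is a valid choice of $\kappa$. The learner knows $L$, $\kappa$, the rewards and the initial distribution, but not $P$ or $f$. It knows the kernel except in Section 4.3.

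**Computation.** Inputs are rational. We write $N$ for the largest of $S,A,M+1,D,H,L$ and the bit lengths of the input numbers. For planning to accuracy $\epsilon$ we include $1/\epsilon$. For learning with failure probability $p$ we include $\kappa$, $K$ and $\log(1/p)$. The randomized Exponential Time Hypothesis (rETH) says that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{sv})$ (Impagliazzo & Paturi, 2001).

## 3 Memory Width

Cut an episode after step $\tau$. The past affects future contexts only through the block matrix $\Gamma_\tau=(G_{h,t})_{h>\tau,\,t\le\tau}$. An agent can store some past steps verbatim and compress the rest linearly. The width measures the best such combination.

**Definition 3.1 (Memory Width).** Let $\mathrm{rank}_\delta$ count singular values larger than $\delta$, and let $\Gamma_\tau^{-J}$ be $\Gamma_\tau$ without the block columns in $J$. Then
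$$w_\delta(G)=\max_{\tau}\ \min_{J\subseteq[\tau]}\Big(|J|+\mathrm{rank}_\delta\,\Gamma_\tau^{-J}\Big).$$

**Common forms of memory.** Appendix B computes the widths below for $\delta=H^{-a}$, with any fixed $a\ge4$. Our results show that they are the optimal exponents of the running time, up to constant factors.

| Memory | Contexts | Width |
|---|---|---|
| Geometric (logistic DCMDP) | $M+1$ | $\Theta(\min\{M,\ H,\ 1+\log_{1/\alpha}H\})$ |
| Sliding window of length $W\le H/2$ | 2 | $W$ |
| Hyperbolic, $G_{h,t}=\frac1{2(h-t)}$ | 2 | $\Theta(\log^2H)$ |

## 4 Optimistic Methods for Additive DCMDPs

We first give a planner, and then reduce learning to planning with the same kernel.

### 4.1 A Merging Planner

The *memory* of a sequence $y_{1:\tau}$ is the vector $m(y_{1:\tau})=\Gamma_\tau(f_1(y_1),\ldots,f_\tau(y_\tau))$. Its first block is $\sigma_{\tau+1}$. The planner merges sequences with nearby memories.

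> **Algorithm 1: MergePlan**
> 1. Set $\rho=\epsilon/H^3$ and $\mathcal R_0=\{\emptyset\}$, with $m(\emptyset)=0$.
> 2. For $\tau=1,\ldots,H$, scan the sequences $(q,y)\in\mathcal R_{\tau-1}\times\mathcal Y$. If a member of $\mathcal R_\tau$ has memory within Euclidean distance $\rho$ of $m(q,y)$, call it $\mathrm{next}(q,y)$. Otherwise add $(q,y)$ to $\mathcal R_\tau$ and let it be $\mathrm{next}(q,y)$.
> 3. Solve the MDP on pairs $(s,q)$ in which the logits are the first block of $m(q)$, and $q$ moves to $\mathrm{next}(q,y)$.

A *controller* is a policy that remembers the past only through a finite internal state. It may randomize and use the time index.

**Theorem 4.1.** Let $\delta=\epsilon/(4LH^3)$. Algorithm 1 returns an $\epsilon$-optimal controller, and its value to within $\epsilon$. The running time and the number of internal states are $N^{O(w_\delta(G)+1)}$.

The proof is in Appendix C. The algorithm does not need to compute the width.

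### 4.2 Optimism with Two Counters

Let $\phi\in\{0,1\}^{HY}$ indicate the pairs $(h,y_h)$ on a trajectory. The natural exploration bonus is an ellipsoidal norm of $\phi$, which would force the planner to remember the whole trajectory. We replace it by a random projection, which is a single running sum.

Let $\iota$ be a sufficiently large constant times $\log(YDHLK/p)$. The radius $\gamma$ is set in Appendix D.

> **Algorithm 2: Perturbed Optimism, episode $k$**
> 1. Fit $\hat f$ over the ball of radius $L$, to within $1$ of the maximum log-likelihood.
> 2. Let $\hat P$ be the empirical transitions, and $b(h,y)=\sqrt{S\iota/\max(1,\text{visits to }(h,y))}$.
> 3. Set $\Lambda=I+\sum_{k'<k}\phi^{k'}(\phi^{k'})^\top$. Draw $\lceil5\iota\rceil$ independent vectors $\xi_j\sim\mathcal N(0,\gamma^2\Lambda^{-1})$.
> 4. For each $j$, plan in the fitted model with the extra terminal reward $20HB_j$, where $B_j=\min\{1,\langle b,\phi\rangle+|\langle\xi_j,\phi\rangle|\}$.
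> 5. Play the policy with the largest planned value.

**Theorem 4.2.** With probability at least $1-p$, Algorithm 2 has
$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{H^6M^3DS^2A^2L^2\kappa K}\Big),$$
and each episode takes time $N^{O(w_\delta(G)+1)}$, with $\delta=N^{-O(1)}$.

The proof is in Appendix D. The regret bound does not depend on the kernel. For logistic DCMDPs we have $D=M$. The better bound of Tennenholtz et al. (2023) is the same expression with $M^{4.5}$ in place of $M^4$.

### 4.3 Unknown Forgetting Curves

For a curve $g$, let $r_\delta(g)=\mathrm{rank}_\delta\,(g_{i+j})_{0\le i,j<2H}$. Up to scaling, this Hankel matrix is the middle cut of the two-context kernel at horizon $4H$.

**Theorem 4.3.** There is one algorithm, given no information about the curve $g$, that with probability at least $1-p$ has regret $\tilde O(\sqrt{H^7M^4S^2A^2L^2\kappa K})$. Each episode takes time $N^{O(Mr_\delta(g)+1)}$, with $\delta=N^{-O(1)}$.

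The algorithm searches short recurrences until one explains the data about as well as an unrestricted model. Appendix D.3 gives the details.

## 5 Limits on Computation

### 5.1 A Lower Bound for Every Kernel

We now show that every kernel can store, and later reveal, $\Omega(w\log n)$ bits. Say that a kernel has *size at most $n$* if $H$, $M+1$, $D$ and its bit lengths are at most $n$.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $G$ be any kernel of size at most $n$, with $w=w_{1/n}(G)\ge1$. Consider models with kernel $G$ and with $L=1$, $\kappa\le2(M+1)$ and $S,A\le n^C$.

(a) Any 3-CNF formula on at most $\frac w2\lfloor\log_2n\rfloor$ variables can be converted, in time $n^C$, to such a model whose value to within $n^{-C}$ determines satisfiability.

(b) In some such model, every $n^{-C}$-optimal controller has at least $\frac12n^{w/2}$ internal states.

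In the proof (Appendix E), the agent writes numbers into the environment's memory and is later asked about them. The environment can read its memory only through weak, noisy, nearly linear measurements. A quadratic scoring rule makes these enough to penalize a false answer.

**Corollary 5.2.** Assume rETH. Let $G^n$ be kernels of size at most $n$, and let $\omega$ be a function, both computable in time $\mathrm{poly}(n)$. Suppose that, for all large $n$,
$$w_0\le\omega(n)\le w_{1/n}(G^n),\qquad \omega(2n)\le2\omega(n).$$
Then no algorithm plans on the kernels $G^n$ in time $N^{c\,\omega(n)}$. No learner with regret $\mathrm{poly}(S,A,M,D,H,L,\kappa)K^{1-a}$, $a>0$, runs in that time per episode. The constants $c,w_0>0$ depend only on $a$, the stated polynomials and the constant in rETH.

The upper and lower bounds therefore agree, up to a constant factor in the exponent and a polynomial change in the threshold $\delta$. For example, hyperbolic forgetting with two contexts costs $N^{\Theta(\log^2N)}$.

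### 5.2 The Dichotomy

Theorem 5.1 concerns inverse-polynomial accuracy, which is what sublinear regret demands. For forgetting curves we can amplify the gap almost to its maximum. A curve is a *linear recurrence* of order at most $r$ if some nonzero $(c_0,\ldots,c_r)$ satisfies $\sum_ic_ig_{j+i}=0$ for all $j\ge0$.

**Theorem 5.3 (Dichotomy).** Fix a forgetting curve whose terms $g_j$ are rational and computable in time $\mathrm{poly}(j)$.

(i) If $g$ is a linear recurrence of order $r$, then planning, and learning with square-root regret, take time $N^{O(Mr+1)}$. The learner need not know $g$ or $r$.

(ii) Otherwise, assume rETH and fix any $\epsilon\in(0,1/2)$. No polynomial-time algorithm distinguishes $V^*\ge(1-\epsilon)H$ from $V^*\le\epsilon H$, even with two contexts and $\kappa\le3$.

The proof (Appendix F) has two cases. If information persists, the environment can read it accurately in one long pass. If it does not, some input pattern leaves little lasting trace, and the environment can repeat a weak test many times.

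### 5.3 Many Contexts

The dependence on $M$ in part (i) cannot be made polynomial, even for the simplest curve.

**Theorem 5.4.** Fix $\epsilon\in(0,1/2)$. For logistic DCMDPs with $\alpha=1$ and $\kappa\le3(M+1)$, distinguishing $V^*\ge(1-\epsilon)H$ from $V^*\le\epsilon H$ is PSPACE-complete. Here $H$ and $L$ are given in unary.

The proof is in Appendix G. These instances have polynomial sample complexity by Theorem 4.2, so the obstacle is purely computational.

## 6 Related Work

Logistic DCMDPs are due to Tennenholtz et al. (2023). Planning by discretizing running sums appears in work on termination (Tennenholtz et al., 2022) and on once-per-episode feedback (Chatterji et al., 2021). Our planner follows the tradition of state trimming (Ibarra & Kim, 1975) and of covering numbers for POMDPs (Hsu et al., 2007). Gaussian optimism comes from linear Thompson sampling (Agrawal & Goyal, 2013), which Efroni et al. (2021) applied to trajectory features.

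A single-state logistic DCMDP with $\alpha=1$ includes play against multiplicative weights (Deng et al., 2019). Assos et al. (2025) proved that problem NP-hard to approximate, which already implies NP-hardness for logistic DCMDPs with many contexts and a saturated softmax. See also Overman (2026) and Su & Vlatakis-Gkaragkounis (2026). Our lower bounds cover every kernel, and hold with nearly uniform contexts, even just two of them.

POMDP planning is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). Under observability, planning and learning take quasipolynomial time, which is conditionally necessary (Golowich et al., 2022a,b). Those results concern the worst case over one class. Ours give a separate answer for each form of memory.

The width is a numerical version of the min–max formula of Rado (1942), and our column selection follows rank-revealing factorizations (Gu & Eisenstat, 1996). The scoring rule is due to Brier (1950); Azar & Micali (2012) used scoring rules in proof systems. Sharp upper bounds on the numerical rank of Hilbert matrices are given by Beckermann & Townsend (2017).

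## 7 Discussion and Future Work

We showed that one regret bound covers all additive memories, while their computational cost is set by the width. This supports both closing suggestions of Tennenholtz et al. (2023). Recursive aggregation is special, since no other forgetting curve is tractable. A hybrid of verbatim and aggregated memory is also optimal, up to a constant in the exponent.

Several questions remain. We have not matched that constant, and we do not claim that the regret is minimax optimal. Theorem 4.3 handles unknown curves, but not unknown time-varying kernels. It would also be valuable to find an analogue of the width for gated memories, whose weights depend on the history.

---

# Appendix

Appendices A and B collect softmax estimates and compute widths. Appendices C and D prove the upper bounds, and Appendices E–G prove the lower bounds.

## A Softmax Estimates

The derivative of $z_i$ in direction $\Delta$ is $z_i(\Delta_i-\sum_jz_j\Delta_j)$, with $\Delta_{M+1}=0$. A mean absolute deviation is at most a standard deviation, so
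$$\|z(u)-z(u')\|_1\le\|u-u'\|_\infty.\tag{1}$$

Define $\chi(x)\in\mathbb R^M$ by $\chi(x)_i=(M+1)(\mathbb 1\{x=i\}-\mathbb 1\{x=M+1\})$. Suppose $x\sim z(u)$ and $s=\|u\|_\infty\le1/2$. Then $\mathbb E\chi(x)_i=(e^{u_i}-1)/Z$ for some $Z\in[e^{-s},e^s]$. Hence
$$\|\mathbb E\chi(x)-u\|_\infty\le s^2e^s+s(e^s-1)\le4s^2.\tag{2}$$

## B Widths of the Examples

**Geometric memory.** Every cut has rank at most $M$, and $w_\delta\le H$ trivially. Deleting the last $\ell$ block columns leaves norm at most $H\alpha^\ell$. These facts give the upper bound.

For the lower bound take $\tau=H-1$. Call a lag $j$ recent if $\alpha^j\ge\sqrt\delta$, which implies $\eta\alpha^j>\delta$. Either $J$ contains every recent lag, or the remaining matrix has $\mathrm{rank}_\delta$ equal to $M$.

**Sliding window.** When $D=1$, deleting a column lowers $\mathrm{rank}_\delta$ by at most one. So $w_\delta=\max_\tau\mathrm{rank}_\delta\,\Gamma_\tau$. For $G_{h,t}=\eta\mathbb 1\{h-t\le W\}$, each cut has at most $W$ nonzero columns. The middle cut contains $\eta$ times a $W\times W$ triangular all-ones matrix, and the inverse of that matrix has norm at most $2$.

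**Hyperbolic memory.** The entries of a cut are $1/(2(i+j))$, with $i\ge1$ and $j\ge0$. For rows $i\in[2^b,2^{b+1})$, expand around $i_0=3\cdot2^{b-1}$. The resulting geometric series has ratio at most $1/3$ and rank-one terms. Keeping $O(\log H)$ terms in each of the $O(\log H)$ row blocks gives entrywise error $\delta/H$. So $w_\delta=O(\log^2H)$.

For the lower bound put $\ell=\pi^{-2}\ln H$, $x_1=\lceil\sqrt H\rceil$ and $x_{i+1}=\lceil e^{1/\ell}x_i\rceil$. There are $\Omega(\log^2H)$ such nodes below $\lfloor H/2\rfloor$. The middle cut contains $Q/2$, where $Q_{ij}=1/(x_i+x_j)$ is positive definite. Cauchy's formula gives
$$(Q^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le H\prod_{m\ge1}\coth^4\frac m{2\ell}\le He^{\pi^2\ell}=H^2,$$
where we used $\int_0^\infty\ln\coth u\,du=\pi^2/8$. Thus $\mathrm{tr}\,Q^{-1}\le H^3/2$, and every singular value of $Q/2$ is at least $H^{-3}>\delta$. ∎

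## C Planning: Proof of Theorem 4.1

**Accuracy.** Let $q_\tau$ be the representative reached by following $\mathrm{next}$ along $y_{1:\tau}$. A memory update drops the first block and adds a vector determined by the new triple, so it does not increase distances. By induction, $\|m(y_{1:\tau})-m(q_\tau)\|_2\le\tau\rho$.

Since $q_\tau$ is a function of the history, the merged MDP and the true model have the same policies. By (1), their trajectory laws under any policy differ by at most $H^2\rho/4$ in total variation. Their values therefore differ by at most $\epsilon/4$. The returned policy is $\epsilon/2$-optimal, which leaves room to compute the softmax in finite precision.

**Size.** Fix $\tau$, a minimizing set $J$, and $r=\mathrm{rank}_\delta\,\Gamma_\tau^{-J}$. Consider representatives that agree on the steps in $J$. Their memories equal a common vector plus $\Gamma_\tau^{-J}v$, where $\|v\|_2\le L$.

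Project the second term onto the top $r$ left singular vectors. This moves it by at most $\delta L=\rho/4$. The projections are thus $\rho/2$-separated, and they lie in a ball of radius $\sqrt HL$. A volume comparison gives
$$|\mathcal R_\tau|\le Y^{|J|}\big(1+4\sqrt HL/\rho\big)^r.$$
The running time is polynomial in $N$ and $\max_\tau|\mathcal R_\tau|$. ∎

## D Regret Analysis

### D.1 Confidence Bounds

Logits are linear in the trajectory: $\sigma_{h,i}=\langle\theta_{h,i},\phi\rangle$, where $\theta_{h,i}(t,y)=(G_{h,t}f_t(y))_i$ for $t<h$ and is zero otherwise. Every model satisfies $\sum_{h,i}\|\theta_{h,i}\|_2^2\le HL^2$. Let $\mathcal L_k(\theta)$ be the log-likelihood of the contexts seen before episode $k$.

**Lemma D.1.** Let $\Theta$ contain the true $\theta^*$, and let all its logits be bounded by $L$. Suppose that a subset of size $e^{O(d\iota)}$ approximates all its logits to within $1/(KH)$. Then there is $\beta$ of order $d\iota$ such that, with probability $1-p/4$, for all $k\le K$ and $\theta\in\Theta$,
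$$\sum_{k'<k}\sum_h\|\sigma_h^{k'}(\theta)-\sigma_h^{k'}(\theta^*)\|_\infty^2\le36\kappa L^2\big(\mathcal L_k(\theta^*)-\mathcal L_k(\theta)+\beta\big).$$

*Proof.* We use the standard Hellinger argument (Zhang, 2006). At one step let $z$ and $z^*$ be the two context laws, and put $\mathsf h^2=1-\sum_i\sqrt{z_iz_i^*}$. The running product of $\sqrt{z_x/z_x^*}/(1-\mathsf h^2)$ is a nonnegative martingale with mean one.

Apply Ville's inequality on the finite subset. Both $\log z_x$ and $\mathsf h^2$ are 2-Lipschitz in the logits, so on all of $\Theta$ we get
$$\sum\mathsf h^2\le\tfrac12\big(\mathcal L_k(\theta^*)-\mathcal L_k(\theta)+\beta\big).$$

Suppose that logit $i$ is off by $\Delta\le2L$. Then one of $z_i/z_i^*$ and $z_{M+1}/z_{M+1}^*$ has logarithm at least $\Delta/2$ in absolute value. Hence $\mathsf h^2\ge(1-e^{-\Delta/4})^2/(2\kappa)\ge\Delta^2/(72\kappa L^2)$. ∎

For a known kernel, a net of the feature ball gives $d=HYD$. Set $\gamma^2=C'HM\kappa L^2\beta$ for a large constant $C'$. By the lemma, any fitted model with $\mathcal L_k(\hat\theta)\ge\mathcal L_k(\theta^*)-\beta-3$ satisfies $\sum_{h,i}\|\hat\theta_{h,i}-\theta^*_{h,i}\|_\Lambda^2\le\gamma^2/H$. By Cauchy–Schwarz, on every trajectory,
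$$\sum_h\|\hat\sigma_h-\sigma_h\|_\infty\le\gamma\|\phi\|_{\Lambda^{-1}}.\tag{3}$$

After $n$ samples, $\Pr(\|\hat P-P\|_1\ge t)\le2^Se^{-nt^2/2}$ (Weissman et al., 2003). So with probability $1-p/4$, the vector $b$ bounds all transition errors in total variation. We work on these two events, and define
$$U=\min\{1,\ \langle b,\phi\rangle+\gamma\|\phi\|_{\Lambda^{-1}}\}.$$
Hats denote the fitted model.

**Lemma D.2.** For every policy, $\mathrm{TV}(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le2\min\{\mathbb E^\pi U,\ \hat{\mathbb E}^\pi U\}$.

*Proof.* Couple the successive draws of contexts and states optimally. Along either process, let $\varepsilon_j$ be the distance between the two conditional laws of draw $j$. Let $T$ be the first index with $\sum_{j\le T}\varepsilon_j>1$. Each $\varepsilon_j$ is known before its draw, so the coupling fails with probability at most
$$\mathbb E\sum_{j<T}\varepsilon_j+\Pr(T<\infty)\le2\,\mathbb E\min\Big\{1,\sum_j\varepsilon_j\Big\}.$$
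Now apply (1) and (3). ∎

### D.2 Proof of Theorem 4.2

**Implementation.** Round $b$ and $\xi_j$ to multiples of $1/(H^2K)$, and keep their two running sums in the state. With high probability, every coordinate of $\xi_j$ is $O(\gamma\sqrt\iota)$. The enlarged model then has polynomial size and the same kernel. Divide its rewards by $21H$. Theorem 4.1 solves each problem in step 4 to within $O(1/K)$ in the claimed time. The likelihood step is a convex program.

**Optimism.** On a fixed trajectory, $\langle\xi_j,\phi\rangle$ is Gaussian with standard deviation $\gamma\|\phi\|_{\Lambda^{-1}}$. So $B_j\ge U$ with probability at least $0.3$. The ratio
$$\hat{\mathbb E}^{\pi^*}\big[U\,\mathbb 1\{B_j\ge U\}\big]\big/\hat{\mathbb E}^{\pi^*}U$$
lies in $[0,1]$ and has mean at least $0.3$ over $\xi_j$. It is therefore at least $0.1$ with probability at least $0.2$. With high probability, this happens for some $j$ in every episode. For that $j$, Lemma D.2 gives
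$$V^*\le\hat V^{\pi^*}+20H\,\hat{\mathbb E}^{\pi^*}B_j.$$

**Summation.** A union bound over the $Y^H$ trajectories gives $B_j\le O(\sqrt{H\iota})\,U$ for all $j$ and all episodes, with high probability. For the selected pair $(\pi,j)$, Lemma D.2 now yields
$$V^*-V^\pi\le21H\,\mathrm{TV}(\mathbb P^\pi,\hat{\mathbb P}^\pi)+20H\,\mathbb E^\pi B_j+O(1/K)\le O(H^{3/2}\sqrt\iota)\,\mathbb E^\pi U+O(1/K).$$

By Azuma's inequality, the sum of the terms $\mathbb E^\pi U$ exceeds the sum of their realized values by $O(\sqrt{K\iota})$. Counting visits gives $\sum_k\langle b,\phi^k\rangle\le3H\sqrt{SYK\iota}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\sum_k\min\{1,\|\phi^k\|^2_{\Lambda^{-1}}\}\le2HY\log(1+K).$$
Since $\gamma^2\ge HS$, the regret is $\tilde O(H^2\gamma\sqrt{YK})$, that is,
$$\mathrm{Reg}(K)\le\tilde O\big(H^{5/2}L\sqrt{M\kappa dYK}\big).\tag{4}$$
Substitute $d=HYD$. By the choice of $\iota$, the events in this subsection fail with total probability at most $p/2$. ∎

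### D.3 Proof of Theorem 4.3

We use three classical facts (Peller, 2003; Ninness & Gustafsson, 1997).

- *Adamyan–Arov–Krein.* The distance from a bounded Hankel operator on $\ell_2$ to the Hankel operators of rank at most $r$ is attained, and equals its $(r+1)$-st singular value.
- *Kronecker.* If $(a_{i+j})$ is bounded and has rank at most $r$, then $\sum_ja_jX^j=Q(X)/\prod_{i\le r}(1-\lambda_iX)$, with $\deg Q<r$ and $|\lambda_i|<1$.
- *Takenaka–Malmquist.* For fixed $\lambda_i$, these series have the following orthonormal basis in the $\ell_2$ norm of coefficients:
$$\varphi_k=\frac{\sqrt{1-|\lambda_k|^2}}{1-\lambda_kX}\prod_{i<k}\frac{X-\bar\lambda_i}{1-\lambda_iX},\qquad k\le r.$$

**Lemma D.3.** Let $r\le2H$ and $\delta\le1/(9H)$. In time $(H/\delta)^{O(r+1)}$ one can list sequences in $[-1,1]^H$, each obeying a recurrence of order at most $2r$, with the following property. Every curve with $r_\delta(g)\le r$ is within $O(H\sqrt\delta)$ of a listed sequence on its first $H$ terms.

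*Proof.* Put $\varrho=\delta^{1/(2H)}$, so that $\sum_j\varrho^{2j}\le H$. Consider the infinite Hankel matrix $(\varrho^{i+j}g_{i+j})$. Its leading $2H\times2H$ block has $(r+1)$-st singular value at most $\delta$. The remaining entries have Frobenius norm at most $2H\delta$. By the first fact, the sequence $(\varrho^jg_j)$ is within $3H\delta$ in $\ell_2$ of a sequence $a$ of Hankel rank at most $r$. By the other two, $a=\sum_kc_k\varphi_k$ with $\|c\|_2\le2\sqrt H$.

Work modulo $X^H$, and move each $\lambda_i$ by at most $t\le1$ inside the unit disk. Multiplication by $(X-\bar\lambda_i)/(1-\lambda_iX)$ is a contraction, and this operator changes by $O(H^2t)$. The leading factor of $\varphi_k$ has norm at most one and changes by $O(H^2\sqrt t)$. Thus $\varphi_k$ changes by $O(rH^2\sqrt t)$. A grid of spacing $(\delta/H)^{O(1)}$ in the $4r$ real parameters of $(\lambda,c)$ therefore approximates $a$ to within $\delta$.

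For each grid point, take real parts and multiply term $j<H$ by $\varrho^{-j}\le\delta^{-1/2}$. If the result leaves $[-1,1]^H$, divide it by its largest absolute entry. This at most doubles the error. ∎

Let $\Theta$ consist of all arrays with $\sum_{t<h}\max_y\|\theta_h(t,y)\|_2\le L$ for each $h$. This convex set contains every additive DCMDP, and Lemma D.1 applies with $d=H^2YM$. In particular, $\max_\Theta\mathcal L_k\le\mathcal L_k(\theta^*)+\beta$.

Replace step 1 of Algorithm 2 as follows, solving each convex program to within $1$. First maximize $\mathcal L_k$ over $\Theta$. Then, for $r=0,1,\ldots$, fit features to every curve listed by Lemma D.3. Stop at the first fit whose log-likelihood is within $\beta+2$ of the computed maximum.

Take $\delta$ to be a small constant times $(KH^2L)^{-2}$. A listed curve close to $g$, paired with the true features, loses at most $1$ in log-likelihood. So the search stops by $r=r_\delta(g)$. The selected model has $\mathcal L_k(\hat\theta)\ge\mathcal L_k(\theta^*)-\beta-3$, so (3) and (4) hold with the new $d$. Its width is at most $2Mr_\delta(g)$ at the planner's threshold, provided the listed curves are computed to sufficiently many bits. ∎

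## E Lower Bounds

### E.1 The Recall Test

Consider registers with values in $\{0,\frac1n,\ldots,\frac{n-1}n\}$, and $m$ constraints. Constraint $i$ concerns a set $I_i$ of at most three registers and allows a nonempty set of value tuples. Let $p_j$ be the fraction of constraints that concern register $j$. The test has an amplitude $\lambda$ and a bias $\zeta$.

1. Values $u_j$ are chosen for all registers.
2. A constraint $i$ is drawn uniformly and independently, and the agent names an allowed tuple $v$.
3. Measurements $\hat u_j$ are taken. Given everything earlier, their means are within $\lambda\zeta$ of $\lambda u_j$.

The score is
$$W=-\lambda\sum_jp_ju_j^2+\sum_{j\in I_i}\big(2v_j\hat u_j-\lambda v_j^2\big).$$
The first sum can be paid as the values are chosen, so the state never has to hold them.

**Lemma E.1.** Every strategy satisfies
$$\Big|\mathbb EW+\lambda\,\mathbb E\sum_{j\in I_i}(u_j-v_j)^2\Big|\le6\lambda\zeta.\tag{5}$$
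Suppose that the agent chooses $u$ and that $\zeta\le1/(24mn^2)$. Put $\Delta=\lambda/(mn^2)$. If the constraints are satisfiable, some strategy has $\mathbb EW\ge-\Delta/4$. Otherwise every strategy has $\mathbb EW\le-3\Delta/4$.

*Proof.* Independence gives $\mathbb E\sum_jp_ju_j^2=\mathbb E\sum_{j\in I_i}u_j^2$. Replacing $\hat u_j$ by $\lambda u_j$ and completing the square gives (5). In the satisfiable case, write a solution and answer truthfully. Otherwise, with probability at least $1/m$, the drawn constraint is violated by $u$. Some answer is then off by at least $1/n$. ∎

### E.2 Finding Registers

**Lemma E.2.** In the setting of Theorem 5.1, one can find in time $\mathrm{poly}(n)$ a cut $\tau$ and columns $\gamma_1,\ldots,\gamma_q$ of $\Gamma_\tau$ from distinct time steps, with $q\ge w/2$. One can also find vectors $d_j$ with $\langle d_j,\gamma_l\rangle=\mathbb 1\{j=l\}$ and $\|d_j\|_2\le4n^2$.

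*Proof.* Put $\vartheta=1/(2n^2)$. At each cut, start from the empty set and repeat these moves while possible.

- Add a column from an unused time step whose distance from the current span exceeds $2\vartheta$.
- Remove a column whose distance from the span of the others is below $\vartheta/2$.

Each move at least doubles the spanned volume divided by $\vartheta^q$, where $q$ is the current number of columns. This ratio starts at $1$ and never exceeds $(\sqrt H/\vartheta)^H$. So the search stops after polynomially many moves.

Since no removal is possible, the dual basis has norms at most $2/\vartheta$. Let $J$ be the set of used time steps. Since no addition is possible, each of the at most $n^2$ columns of $\Gamma_\tau^{-J}$ is within $n^{-2}$ of the span. Hence $\mathrm{rank}_{1/n}\Gamma_\tau^{-J}\le q$. At a cut that attains the width, $w\le2q$. Return the cut with the largest $q$. ∎

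### E.3 Proof of Theorem 5.1

**Part (a).** Let each of the $q$ registers encode $\lfloor\log_2n\rfloor$ variables. The distinct clauses become $m=n^{O(1)}$ constraints. Put $\lambda=1/(384mn^6)$. Actions are triples of values.

Through step $\tau$ the model stays in one idle state. At the time step of column $\gamma_j$, the first entry of the action is taken as $u_j$. The feature is then $\lambda u_j$ times the unit vector that selects this column. All other features are zero. The transition at step $\tau$ draws a constraint. The next action is the answer, and a disallowed answer is read as a fixed allowed one. Later states hold the constraint and the answer.

The squared feature norm is at most $n^5\lambda^2\le1$. Every logit is at most $\lambda\sqrt n$ in absolute value, so $\kappa\le2(M+1)$.

The logits after the cut stack to $\lambda\sum_ju_j\gamma_j$. Let $\hat u_j=\langle d_j,(\chi(x_h))_{h>\tau}\rangle$. We have $\|d_j\|_1\le4n^3$, so by (2) the mean of $\hat u_j$ is within $16n^4\lambda^2$ of $\lambda u_j$. Thus $\zeta=1/(24mn^2)$.

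The score is a sum of one term per step. Each term is a function of $(h,y_h)$ and is bounded by $R=30n^4$. Pay $1/2$ plus that term divided by $2R$. Then
$$V^*=H/2+\max_\pi\mathbb EW/(2R),$$
and Lemma E.1 gives a gap of $\Delta/(4R)=n^{-O(1)}$.

**Part (b).** Let the environment draw each $u_j$ uniformly and independently, and show it as the state only at its writing step. Use $m=q$ constraints, with $I_i=\{i\}$ and all values allowed. Take $\lambda=1/(1536qn^6)$, so that $6\zeta\le1/(16qn^2)$.

Truthful recall is feasible. By (5), a controller whose expected score is within $\Delta/4$ of optimal answers incorrectly with probability at most $1/(2q)$. Apply its answering rule to all $q$ questions, from its internal state at the cut. This recovers the entire uniform vector $u$ with probability at least $1/2$. It therefore has at least $n^q/2$ internal states. ∎

### E.4 Proof of Corollary 5.2

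Given a formula on $v$ variables, with $v$ large, take the least power of two $n$ with $\frac12\omega(n)\log_2n\ge v$. The doubling condition gives $\omega(n)\log_2n\le8v$. Theorem 5.1 and the assumed planner then decide the formula in time
$$n^{O(1+c\,\omega(n))}\le2^{O(1/w_0+c)v}.$$
This contradicts rETH when $c$ is small and $w_0$ is large.

Given a learner, simulate it for $K=n^{O(1)}$ episodes. By the regret bound and Azuma's inequality, its average return estimates $V^*$ to within $n^{-C}$. The same calculation applies. ∎

## F The Dichotomy: Proof of Theorem 5.3

If $g$ has order $r$, its shifts span a space of dimension at most $r$. Thus $w_\delta\le Mr$ and $r_\delta(g)\le r$. Part (i) follows from Theorems 4.1 and 4.3.

For part (ii) we use a standard consequence of rETH (Chen et al., 2006). For every $C$ there is a $k$ such that $k$-Clique on $n$ vertices has no bounded-error algorithm running in time $O(n^C)$. It suffices to reduce $k$-Clique to our problem in randomized time $O(n^C)$, with $C$ independent of $k$.

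Hidden constants may depend on $g$, $k$ and $\epsilon$, and $n$ is large. Identify the vertices with the register values. To *emit* a number is to use that number divided by $\eta$ as the feature. Logits are then convolutions of the emissions with $g$, and $L$ is polynomial. The model runs a test. It pays $1$ at each step after acceptance, and nothing otherwise.

Put $q=k(k-1)$, $\mu=n^{-52}$ and $T=n^{216}$. Define
$$\mathbf g_h=(g_h,\ldots,g_{h+q-1}),\qquad \Sigma=\frac1T\sum_{0\le h<T}\mathbf g_h\mathbf g_h^\top.$$
By Gaussian elimination, we either verify $\Sigma\succeq\mu I$ or find a rational $c$ with $\|c\|_\infty=1$ and $c^\top\Sigma c\le q\mu$.

### F.1 Persistent Memory

Suppose that $\Sigma\succeq\mu I$, and put $\lambda=n^{-54}$. For each pair of positions in the clique, the agent names an ordered edge. The model emits $\lambda$ times its two endpoints in consecutive steps. Let $u\in\mathbb R^q$ list the endpoints in reverse order. The logit at step $q+1+h$ is $\lambda\langle\mathbf g_h,u\rangle$.

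The edges form a clique if all copies of each position agree. This is a fixed list of equations of the form $u_a-u_b=0$. After the emissions, the environment combines these equations with independent uniform coefficients from $\{1,\ldots,\lceil2/\epsilon\rceil\}$, obtaining an integer vector $\nu$. If all equations hold, then $\langle\nu,u\rangle=0$. Otherwise $|\langle\nu,u\rangle|\ge1/n$ with probability at least $1-\epsilon/2$.

The state stores $\nu$ and accumulates
$$Z=\frac1T\sum_{0\le h<T}\langle\Sigma^{-1}\nu,\mathbf g_h\rangle\,\chi(x_{q+1+h}).$$
The weights are $O(1/\mu)$. Given $u$ and $\nu$, the summands are independent. By (2), the mean of $Z$ is $\lambda\langle\nu,u\rangle+O(\lambda^2/\mu)$, and its standard deviation is $O(1/(\mu\sqrt T))$. Both errors are $O(\lambda/n^2)$. Rounding the weights to multiples of $\lambda/n^2$ adds an error of the same order and leaves polynomially many partial sums.

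Accept when $|Z|\le\lambda/(2n)$, and take $H=\lceil2(T+q)/\epsilon\rceil$. If a clique exists, the agent can be accepted with probability $1-o(1)$. Otherwise every policy is accepted with probability at most $\epsilon/2+o(1)$. All logits are $O(\lambda)$, so $\kappa\le3$.

### F.2 Fading Memory

Suppose instead that we found $c$. Put $\tilde g_h=\langle c,\mathbf g_h\rangle$. By Cauchy–Schwarz,
$$\frac1T\sum_{0\le h<T}|\tilde g_h|=O(n^{-26}).\tag{6}$$
Let $\lambda=n^{-3}$. A *burst* of value $u$ emits $\lambda uc_{q-1},\ldots,\lambda uc_0$ in consecutive steps, while the state carries $u$. It adds $\lambda u\tilde g_h$ to the logit $h+1$ steps after it ends.

**One trial.** A trial consists of $k$ consecutive bursts, with values $u_{k-1},\ldots,u_0$ chosen by the agent, followed by $\ell$ reading steps. Its own contribution at reading step $h$ is $\lambda\sum_ju_j\tilde g_{h+jq}$.

Since $g$ is not a linear recurrence, its first $kq$ shifts are linearly independent. Choose a constant $\ell$ such that they are already independent on their first $\ell$ terms. A combination of the vectors $(\tilde g_{h+jq})_{h<\ell}$ with coefficients $a$ is a combination of those shifts with coefficients $a\otimes c$. Since $\|a\otimes c\|_2\ge\|a\|_2$, these $k$ vectors have a dual basis $d_j$ of norm $O(1)$, uniformly in $c$.

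Run the recall test as in Appendix E.3, with $\hat u_j$ the inner product of $d_j$ and the values of $\chi$ at the reading steps. There are $m=\binom k2$ constraints, each requiring one pair of vertices to be adjacent.

**Placing the trials.** Let $H=T$ and $R=n^{11}$. The reduction draws $R$ starting times independently and uniformly from $\{1,\ldots,\lfloor\epsilon T/4\rfloor\}$. With probability $1-o(1)$, the following hold.

1. The trials are disjoint, since an overlap has probability $O(R^2/T)$.
2. Sum $|\tilde g|$ over all lags from a burst to a reading step of a later trial. This sum is at most $n^{-3}$, since by (6) its expectation is $O(R^2n^{-26})=O(n^{-4})$.
3. At every step, the sum of $|\tilde g|$ over the lags of all completed bursts is at most $n$. Indeed, it is a sum of $R$ independent bounded nonnegative terms with total mean $o(1)$, so a Chernoff bound and a union bound apply.

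By property 3, all logits on possible histories are $O(\lambda n)$, so $\kappa\le3$. By property 2 and (2), each trial has bias $\zeta=O(n^{-3})$, whatever happened earlier. Lemma E.1 therefore applies to each trial conditionally on the past, with $\Delta=\Theta(n^{-5})$.

**Acceptance.** Each score is a sum of $O(1)$ bounded terms. Round these to multiples of $n^{-6}$ and keep their total in the state. Accept when the average score is at least $-\Delta/2$. By Azuma's inequality, the average differs from the average of the conditional means by more than $\Delta/8$ with probability $e^{-\Omega(R\Delta^2)}=o(1)$. So the optimal acceptance probability is $1-o(1)$ if a clique exists, and $o(1)$ otherwise.

In both cases we obtain the required gap in $V^*$, and no exponent of $n$ depends on $k$. ∎

## G Many Contexts: Proof of Theorem 5.4

Backward recursion over histories approximates $V^*$ in polynomial space.

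For hardness we use the public-coin form of IP = PSPACE (Shamir, 1992). Any PSPACE instance can be converted in polynomial time to a circuit of fan-in two whose input bits are chosen alternately by a player and by fair coins. The best acceptance probability is $1$ on yes-instances and at most $\epsilon/4$ on no-instances.

Give each input and each gate its own context, and let $M$ be their number. The model records the value $b\in\{0,1\}$ of wire $i$ once, using the feature $be_i/\eta$. Since $\alpha=1$, logit $i$ equals $b$ from then on. All logits lie in $\{0,1\}$, so $\kappa\le3(M+1)$.

To read wire $i$, the state sums $\mathbb 1\{x=i\}-2\cdot\mathbb 1\{x=M+1\}$ over $\ell$ steps. Each term has mean $(e^b-2)z_{M+1}$. This mean has magnitude $\Omega(1/M)$, and its sign determines $b$. By Hoeffding's inequality, $\ell=O(M^2\log(M/\epsilon))$ makes all $O(M)$ readings correct with probability $1-\epsilon/4$, under any policy.

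The model first records the inputs, taking the player's bits from actions and the coins from transitions. It then evaluates and records the gates in order. This takes $T=O(M\ell)$ steps, and the state holds only a counter and a constant number of bits. Take $H=\lceil2T/\epsilon\rceil$, and pay $1$ at each remaining step if the output is $1$. Then $V^*\ge(1-\epsilon)H$ on yes-instances and $V^*\le\epsilon H$ on no-instances. ∎
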